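# THE COMPLEXITY OF A CONTINUOUS REFORMULATION OF THE EUCLIDEAN TRAVELLING SALESPERSON PROBLEM FOR LARGE PENALTY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen and Kärkkäinen relax the Euclidean travelling salesperson problem (TSP) on $n$ cities to a multisource Weber problem with a path length penalty of weight $\lambda$. We study how the cost of global minimisation depends on $\lambda$, in fixed dimension $m$. Let $w=\sqrt n$ for $m=2$, and $w=n^{1-1/m}\lambda^{1/m}$ for $m\ge3$. For $1/2\le\lambda\le n$, relative accuracy $\epsilon$ is attainable in $(n/\epsilon)^{O(w)}$ operations. Conversely, for $\lambda$ between a large constant and a small multiple of $n$, minimisation to relative accuracy $n^{-4}$ decides 3-SAT formulas of size proportional to $w$. Under a weak form of the exponential time hypothesis, and at this accuracy, a penalty $n^\alpha$ with $0<\alpha<1$ therefore leaves the complexity exponent of the TSP unchanged in the plane, and strictly increases it in higher dimensions.

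**Mathematics Subject Classification.** 90C26, 90C60, 90C27.

**Keywords and phrases.** Euclidean TSP, multisource Weber problem, average-distance problem, subexponential algorithm.

## 1. INTRODUCTION

This paper concerns the first of the two continuous reformulations of the Euclidean TSP introduced by Valkonen and Kärkkäinen [15]. Given $n$ cities in $\mathbb R^m$, one places $n$ free points so as to minimise the sum of the distances from the cities to their nearest free points, plus $\lambda$ times the length of the closed path through the free points. For $\lambda<1/2$ the minimisers are the optimal tours, so the problem is NP-hard. For $\lambda\ge n/4$ it is optimal to place every point at a spatial median, so the problem reduces to a convex one. It is suggested in [15] that raising $\lambda$ may make minimisation easier, because local minima disappear. We ask how the difficulty of global minimisation actually changes between these extremes.

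There is an obvious guess. It takes on the order of $\lambda$ cities to turn the path through a fixed angle, so the problem ought to resemble a TSP with $n/\lambda$ cities. Repeating each city of a TSP instance slightly more than $2\lambda$ times shows that it is at least that hard. One would then expect the difficulty to decrease steadily, and to vanish when $\lambda$ is proportional to $n$.

We show that this guess fails at high accuracy. The relevant quantity is
$$
w\triangleq\begin{cases}\sqrt n,& m=2,\\ n^{1-1/m}\lambda^{1/m},& m\ge3.\end{cases}\tag{1.1}
$$
For $1/2\le\lambda\le n$, we reach relative accuracy $\epsilon$ in $(n/\epsilon)^{O(w)}$ operations. For $\lambda_0\le\lambda\le c_0n$, with constants depending on $m$, we reduce 3-SAT formulas of size proportional to $w$ to minimisation with relative accuracy $n^{-4}$. In particular, the planar problem is NP-hard for $\lambda=c_0n$, although the total curvature of the optimal path is then bounded by a constant. If 3-SAT formulas of size $N$ cannot be decided in time $2^{O(N^\beta)}$ for any $\beta<1$, the two results determine the best running time exponent for $\lambda=n^\alpha$, $0<\alpha<1$. The lower bounds concern worst cases at high accuracy, and do not address the practical behaviour of local methods.

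The closest earlier results are for the TSP itself. It can be solved in time $2^{O(n^{1-1/m})}$ [3], and there are matching conditional lower bounds [4, 12]. Our algorithm follows the separator methods of [8, 14]. The additional task is to control the segments that join the cities to the path. Variants of the objective function appear as the lazy TSP of Polak and Wolansky [13], and as the average-distance problem for curves of Lu and Slepčev [11], who give a stationarity condition and curvature bound of the kind used below. We know of no earlier hardness result for $\lambda$ proportional to $n$.

Our reductions also borrow several ideas. Cohen-Addad, de Mesmay, Rotenberg and Roytman [5] found a gap between two and three dimensions for discrete $k$-median with penalties, by placing clients at the centres of empty spheres. We use this device, together with the classical fact that points on two skew lines have quadratically many Delaunay edges. Wiring a graph through a grid, with one or many wires per cell, comes from [4, 9]. The new ingredients are a way of holding the path exactly in place with only boundedly many cities per gadget, and a spiral layout in the plane that passes boundedly many straight segments many times.

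Section 2 collects properties of the minimisers, and Section 3 gives the algorithm. Section 4 states the lower bound and analyses its gadgets, which Section 5 arranges in the plane and in space. Section 6 concludes, and Appendix A contains an auxiliary calculation.

## 2. THE PROBLEM AND ITS MINIMISERS

Fix $m\ge2$. Unless otherwise stated, $C$ and the constants in $O(\cdot)$ depend only on $m$. For cities $a_1,\dots,a_n\in\mathbb R^m$, $n\ge 2$, problem (2.3) of [15] is
$$
\min_{\bar p}f^\lambda(\bar p)\triangleq\sum_{i=1}^n\min_{j=1,\dots,n}\|a_i-p_j\|+\lambda\sum_{i=1}^n\|p_i-p_{i+1}\|,\tag{2.1}
$$
where $p_{n+1}\triangleq p_1$. We call $\bar p$ an *$\epsilon$-solution* if $f^\lambda(\bar p)\le(1+\epsilon)\min f^\lambda$. Cities may coincide unless we say otherwise.

For a closed polygonal curve $\gamma$ of length $|\gamma|$, which may retrace itself or be a single point, put
$$
F(\gamma)\triangleq\sum_{i=1}^nd(a_i,\gamma)+\lambda|\gamma|.
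$$
Choose for each city a nearest position along $\gamma$, called its *foot*, using the same position for coincident cities. Listing the feet in order gives $\bar p$ with $f^\lambda(\bar p)\le F(\gamma)$. Conversely, the polygon through $\bar p$ has $F\le f^\lambda(\bar p)$. Thus $\min F=\min f^\lambda$. The minimum is attained in the convex hull of the cities, since projection onto the hull does not increase $f^\lambda$.

**Definition 2.1.** An *optimal polygon* is a minimiser of $F$ in the convex hull of the cities, with a choice of feet, such that the vertices are exactly the feet and consecutive vertices are distinct. The segment from a city to its foot is its *spoke*.

One obtains an optimal polygon by shortcutting a minimiser between consecutive feet.

**Lemma 2.2.** *Let $\gamma$ be an optimal polygon.*

(i) *Suppose $\gamma$ is not a point, and let $T_-$ and $T_+$ be its unit tangents before and after a vertex $p$. Then*
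$$
\lambda(T_+-T_-)=\sum_{a\text{ with foot }p}g_a,\tag{2.2}
$$
*where $\|g_a\|\le1$, and $g_a=(p-a)/\|p-a\|$ if $a\ne p$.*

(ii) *For every $y\in\mathbb R^m$, we have $\sum_i\big(d(a_i,\gamma)-\|a_i-y\|\big)_+\le2\lambda\,d(y,\gamma)$.*

(iii) *If two segments, each an edge or a spoke, have a common relatively interior point, then they are collinear.*

*Proof.* Claim (i) is the optimality condition for moving $p$ with the assignment of cities fixed. For (ii), add to $\gamma$ a return trip to $y$.

For (iii), two non-collinear crossing edges could be exchanged for two edges of smaller total length, keeping all the vertices. The interior of a spoke does not meet $\gamma$. Finally, an interior point of a spoke has the foot of that spoke as its unique nearest point on $\gamma$. Two spokes through such a point are therefore collinear. □

**Proposition 2.3.** *If $\lambda\ge n/4$, then (2.1) is solved by placing every $p_j$ at one minimiser of $y\mapsto\sum_i\|a_i-y\|$.*

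*Proof.* Choose $y$ uniformly along an optimal polygon $\gamma$. Its expected distance along $\gamma$ from any given foot is $|\gamma|/4$. The expectation of $\sum_i\|a_i-y\|$ is thus at most $\sum_id(a_i,\gamma)+n|\gamma|/4\le F(\gamma)$. □

## 3. UPPER BOUNDS

**Theorem 3.1.** *Suppose the cities are distinct and rational, $\lambda\in[1/2,n]$ is rational, and $\epsilon\in(0,1/2]$. Then an $\epsilon$-solution of (2.1) can be computed in time $(n/\epsilon)^{O(w)}$ times a polynomial in the input length, with $w$ as in (1.1).*

We need some notation and two lemmas. Let $A$ be the set of cities, and $V$ the set of points occupied by the feet of an optimal polygon. Subdivide the edges at the points of $V$. The resulting pieces, counted with multiplicity, and the $n$ spokes are called *parts*. There are at most $n^2$ of them. A piece is *incident* with its two ends, and a spoke with its foot.

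For a set $E$ of parts, let $S(E)$ be the set of cities whose spokes belong to $E$. A *terminal* of $E$ is a point of $V$ incident both with a part in $E$ and with a part outside $E$. Given a family $\mathcal F$ of subsets of $A$, an *$(\mathcal F,\omega)$-decomposition* is a recursive bipartition of the set of all parts, down to singletons, in which every set $E$ has $S(E)\in\mathcal F$ and at most $\omega$ terminals.

**Lemma 3.2.** *Suppose we are given $\mathcal F$ and $\omega\ge1$ such that some optimal polygon has an $(\mathcal F,\omega)$-decomposition. Then an $\epsilon$-solution can be found in $(\#\mathcal F)^{O(1)}(n/\epsilon)^{O(\omega)}$ operations.*

*Proof.* Since $\lambda\ge1/2$, the triangle inequality gives $\min F\ge\operatorname{diam}A$. Cover a cube around $A$ by a grid of mesh comparable to $\epsilon\operatorname{diam}A/(Cn^4)$, with $(n/\epsilon)^{O(1)}$ points. Each point of $V$ can be moved to a grid point of its own by $O(n)$ mesh widths. For large $C$, this changes the cost by at most $(\epsilon/2)\min F$.

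A *partial solution* is a multigraph on grid points, with an assignment of a set $S\in\mathcal F$ of cities to its vertices. Its cost is the sum of the assignment distances plus $\lambda$ times its length. We say that it has *state* $(S,U,D,\Pi)$ if

- $U$ is a set of at most $\omega+1$ vertices that meets every component;
- $D\subset U$ is the set of all vertices of odd degree;
- $\Pi$ is a partition of $U$, each block of which lies in one component.

Take two partial solutions with $S_1\cap S_2=\emptyset$ and $S_1\cup S_2\in\mathcal F$. Let $U\subset U_1\cup U_2$ have at most $\omega+1$ points, contain $D_1\triangle D_2$, and meet every block of the partition generated by $\Pi_1$ and $\Pi_2$. Let $\Pi$ be the restriction of that partition to $U$. Then the union of the two solutions has state $(S_1\cup S_2,U,D_1\triangle D_2,\Pi)$, even if they happen to share further vertices.

Start from single edges and single spokes, and apply this rule. Retain a cheapest solution for each state and each number of parts up to $n^2$. There are $\#\mathcal F\cdot(n/\epsilon)^{O(\omega)}$ states, and it suffices to compute lengths to $O(\log(n/\epsilon))$ significant digits.

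A solution with $S=A$, $\#U=1$ and $D=\emptyset$ is connected and Eulerian, so it yields $\bar p$ of no greater cost. The rounded optimal polygon is derivable by our rule along its decomposition. Indeed, fix a point of $V$, let $U$ consist of the terminals of $E$ together with this point whenever it is incident with $E$, and let $\Pi$ record the actual components. □

**Lemma 3.3.** *Put $k\triangleq n/\lambda\ge1$. In any ball $B$ of radius $r$, the edges of an optimal polygon have total length at most $Crk^{1-1/m}$, and its spokes have total length at most $Cr\lambda k^{1-1/m}$.*

*Proof.* *The edges.* By (2.2), $\sum\|T_+-T_-\|\le k$. Hence $\gamma$ splits into at most $2k+1$ arcs, on each of which the tangent stays within $1/2$ of its initial value. Projecting onto that value shows that each arc has length at most $8r$ in the concentric ball of radius $2r$. Some concentric sphere of radius between $r$ and $2r$ is therefore met by $\gamma$ at most $Ck$ times.

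Delete everything strictly inside this sphere. Take the points where $\gamma$ meets the sphere, together with an $rk^{-1/m}$-net of its interior. These $O(k)$ points have a spanning tree of length at most $Crk^{1-1/m}$ [6]. Add the tree, and double some of its edges to make all degrees even. This produces a closed polygon, and the distance of each city increases by at most $rk^{-1/m}$. By optimality, the deleted length is at most $Crk^{1-1/m}+(n/\lambda)rk^{-1/m}$.

*The spokes.* For each spoke of length at least $\rho>0$, let $y_i(\rho)$ be its point at distance $\rho$ from the foot. Then $d(y_i(\rho),\gamma)=\rho$. Suppose that a ball of radius $\rho/4$ contains some of these points, and apply Lemma 2.2(ii) with $y$ equal to one of them. Each corresponding city contributes at least $\rho/2$, so there are at most $4\lambda$ of them.

Consequently, $B$ contains at most $\min\{n,C\lambda(1+r/\rho)^m\}$ of the points $y_i(\rho)$. It contains none unless $\rho$ lies in a certain interval of length $2r$. As the bound decreases with $\rho$, the total length of the spokes in $B$ is at most
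$$
\int_0^{2r}\min\{n,C\lambda(r/\rho)^m\}\,d\rho\le Cr\lambda k^{1-1/m}.\qquad\square
$$

*Proof of Theorem 3.1.* By Lemma 3.2, it suffices to list, in $n^{O(w)}$ operations, a family $\mathcal F$ for which an $(\mathcal F,O(w))$-decomposition exists.

*The case $m\ge3$.* Here $w=\lambda k^{1-1/m}$. Start with a cube containing $A$ in its interior. Recursively cut each box across the middle third of a longest side, until each box contains at most one point of $A\cup V$. By Lemma 3.3 and averaging, each cut can be chosen to avoid $A\cup V$ and to meet $O(w)$ parts within the box. A box has $2m$ facets, so $O(w)$ parts meet its boundary.

Orient $\gamma$. For a box $Q$, let $E_Q$ consist of the pieces starting in $Q$ and the spokes with feet in $Q$. Each terminal of $E_Q$ is an end of a piece meeting $\partial Q$. The set $S(E_Q)$ differs from $A\cap Q$ only in cities whose spokes meet $\partial Q$. In a final box, every part in $E_Q$ meets $\partial Q$, except possibly one spoke of length zero. These $O(w)$ parts may be split further in any way. We can thus take for $\mathcal F$ all sets that differ in $O(w)$ cities from the intersection of $A$ with a box.

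*The case $m=2$.* Enclose $A$ in a large triangle. By Lemma 2.2(iii), this triangle has a triangulation, with vertices $A\cup V$ and the three corners, in which every part is a union of edges. By the planar separator theorem [10], the triangulation has a tree decomposition with bags of size $O(\sqrt n)$.

Add to each bag the feet of its cities. The bags containing a given foot still form a subtree, because this foot and the cities assigned to it induce a connected subgraph. Now the ends of each part, and the corners of each triangular face, lie in a common bag. By duplicating bags, we may assume that the tree is rooted and binary, and that each part and each face is assigned to a leaf of its own.

Consider a node with bag $X$. Let $E$ be the set of parts below it, and $\Omega$ the union of the faces below it. A vertex outside $X$ occurs either only below the node or only elsewhere. Hence all terminals of $E$ lie in $X$. Likewise, a city outside $X$ lies in the interior of $\Omega$ if it belongs to $S(E)$, and lies outside $\Omega$ otherwise.

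Apart from the three outer sides, every boundary edge of $\Omega$ has both ends in $X$. By planarity there are $O(\sqrt n)$ such edges. Join each of them to a fixed generic point to form a triangle. By the even–odd rule, $S(E)$ is a symmetric difference of $O(\sqrt n)$ sets, each a singleton or the intersection of $A$ with a triangle. There are $O(n^6)$ such intersections, and they can be listed in polynomial time. We take these symmetric differences as $\mathcal F$. □

## 4. LOWER BOUNDS

Write $\operatorname{vc}(G)$ for the least size of a vertex cover of a graph $G$. We call $G$ *subcubic* if all its degrees lie between one and three.

**Theorem 4.1.** *For each $m\ge2$ there are $\lambda_0,c_0>0$ with the following property. Let $\lambda\in[\lambda_0,c_0n]$ be rational, and let $G$ be a subcubic graph with at most $c_0w$ vertices. One can construct $n$ distinct cities in $\mathbb R^m$, with coordinates of $O(\log n)$ bits, such that $\operatorname{vc}(G)$ can be recovered from any $n^{-4}$-solution of (2.1). Construction and recovery take time polynomial in $n$ and the encoding length of $\lambda$.*

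The theorem is unconditional. To deduce running time bounds we need only the following weak form of the exponential time hypothesis, which is also used in [2].

**Assumption 4.2.** There is no $\beta<1$ for which 3-SAT formulas with $N$ clauses can be decided in time $2^{O(N^\beta)}$.

**Corollary 4.3.** *Fix a rational $\mu\in(0,c_0]$.*

(i) *Finding an $n^{-4}$-solution with $\lambda=\mu n$ is NP-hard.*

(ii) *Let $\lambda=\lceil n^\alpha\rceil$ for a fixed rational $\alpha\in(0,1)$, or let $\lambda=\mu n$ and $\alpha=1$. Under Assumption 4.2, the infimum of those $\beta$ for which an $n^{-4}$-solution can be found in time $2^{O(n^\beta)}$, times a polynomial in the input length, is*
$$
\hat\beta=\frac12\quad(m=2),\qquad\hat\beta=1-\frac{1-\alpha}{m}\quad(m\ge3).
$$

*Proof.* The standard reductions [7] transform a formula with $N$ clauses into a vertex cover problem on a subcubic graph with $O(N)$ vertices. Theorem 4.1 then applies with $n=O(N^{1/\hat\beta})$. This gives (i) and the lower bound in (ii). The upper bound is Theorem 3.1. □

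The proof of Theorem 4.1 occupies this section and the next. Most cities serve to hold the path to a prescribed shape. Each remaining city can pull on either of two very short portions of the path, and these choices encode the graph.

### 4.1. Circuits

The layouts of Section 5 will supply constants $R\ge2$ and $\tau\in(0,1/10]$ depending only on $m$. Put $P\triangleq10^7$. We choose $K$ large in terms of $m,R,\tau$, and then $\lambda_0$ large in terms of all these. For $\lambda\ge\lambda_0$, let $q$ be the largest multiple of six not exceeding $\lambda/K$, and put $s\triangleq1/q$. Thus
$$
K\le\lambda s\le2K.
$$

**Definition 4.4.** A *frame* is a simple closed polygon $\Gamma$ whose edges have lengths in $[1,1.1]$, whose non-adjacent vertices are at least $1.2$ apart, and whose non-adjacent edges are at least $1/2$ apart. Certain disjoint straight portions of $\Gamma$, consisting of unit edges, are designated as *rails*. The frame must continue straight for one edge beyond both ends of each rail.

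Each rail edge is divided into $q$ *slots* of length $s$. Some disjoint groups of six consecutive slots within an edge are designated as *hubs*. The other slots are *plain*. A *span* is a hub or a plain slot.

**Definition 4.5.** A *link* is a point $a$ of one of the following two kinds, with $r_a\in[2,R]$. Its *normal* at a rail is the unit vector pointing to $a$ from its orthogonal projection on that rail.

- A *cross link* is at distance $r_a$ from two rails, and projects to a slot midpoint on each. Its two normals have non-positive inner product. Its *options* are the two spans containing the projections, and at least one of these is plain.
- A *side link* is at distance $r_a$ from one rail, and projects to the common end of two plain slots. These slots are its *options*.

In both cases, every edge of $\Gamma$ within distance $r_a+\tau$ of $a$ must belong to the rail or rails just named.

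**Definition 4.6.** A *circuit* for a subcubic graph $G$ is a frame with one hub for each vertex and one *wire* for each edge. The wire of an edge $uv$ is a sequence
$$
\text{hub of }u,\ \text{link},\ \text{plain slot},\ \text{link},\ \dots,\ \text{plain slot},\ \text{link},\ \text{hub of }v,
$$
in which the options of each link are its two neighbours. No link or plain slot is used twice. We require that

(a) the normals of the two links at a plain slot have inner product at most $-1/2$;

(b) the links at a hub project into different slots, and their normals there have pairwise inner products at least $1/2$.

The cities of a circuit are as follows. We place at least $\lfloor2\lambda\rfloor+1$ cities at every vertex of $\Gamma$. Every other end of a span is called a *pin*, and receives $P$ cities. Every link receives one city. The cities at pins and links are called *light*. As we may assume $K\ge P$, a total of $O(\lambda|\Gamma|)$ cities suffices.

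### 4.2. Rigidity

**Lemma 4.7.** *Every optimal polygon for the cities of a circuit visits the vertices of $\Gamma$ and the pins in their order along $\Gamma$. The foot of each link lies on the portion joining the ends of one of its options. This remains true if the links are displaced by at most $\lambda^{-3/2}$.*

*Proof.* In this proof $C$ may depend on $m,R,\tau$, but not on $K$.

*Step 1: the polygon follows the frame.* By Lemma 2.2(ii), the optimal polygon $\gamma$ passes through every vertex of $\Gamma$. The feet of these vertices divide $\gamma$ into as many arcs as $\Gamma$ has edges. Call an arc *good* if it joins adjacent vertices, and its length exceeds their distance by at most $\tau^2/100$. A good arc is within Hausdorff distance $\tau/4$ of its edge.

Keep the good arcs, and replace the others by the missing edges of $\Gamma$. An arc joining non-adjacent vertices has length at least $1.2$, whereas an edge has length at most $1.1$. If the discarded arcs have total length $\ell$, the replacement therefore saves at least $\lambda\ell/C$.

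Each light city is within $R+2$ of a vertex of $\Gamma$, and a unit ball contains at most $Cq$ light cities. Since every arc has length at least one, at most $Cq\ell$ light cities have feet on the discarded arcs. Each loses at most $R+2$. As $q\le\lambda/K$, optimality forces $\ell=0$ for large $K$. Thus all arcs are good. By Definition 4.5, the foot of a link lies on an arc belonging to one of its rails.

*Step 2: the arcs have small slopes.* An arc carries at most $Cq$ light feet, so its tangent varies by at most $C/K$, by (2.2). The mean tangent points along the corresponding edge. Parametrise the arc by length, and write $x$ for the coordinate along the edge and $z\in\mathbb R^{m-1}$ for the orthogonal displacement. Let $\theta$ be the maximum of $\|z'\|$ over all arcs. Then $\theta\le C/K\le1/100$, and $x'\ge0.99$.

The foot of a pin lies in the interior of the arc over its own edge. Indeed, the two neighbouring arcs are graphs over the continuations of that edge, and all other arcs are far away. Arcs outside the rails carry no light feet, and are straight.

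If $p$ is the foot of a light city $a$, then $(a-p)^TT_+\le0\le(a-p)^TT_-$. Hence
$$
|x(p)-x(a)|\le2\theta\|p-a\|\le C\theta.\tag{4.1}
$$
In particular, $\|z(p)\|\ge\|p-a\|/2$ when $a$ is at a pin. By (2.2), a pin that differs from its foot $p$ thus contributes to the jump of $\lambda z'$ a vector in the direction of $z(p)$, of length between $P/2$ and $P$. Any pin contributes a vector of length at most $P$, and any link one of length at most $1$.

*Step 3: we have $\theta<10^4P/\lambda$.* Suppose not, and put
$$
J\triangleq\frac{\theta\lambda}{100P}\ge100,\qquad L\triangleq Js.
$$
As $L\ge K\theta/(100P)$, the right side of (4.1) is at most $L/100$ for large $K$. Start the parameter inside an edge of $\gamma$ where $z'(0)=\theta u$ with $\|u\|=1$. Reversing the orientation if necessary, assume $u^Tz(0)\ge0$.

Follow the arc for length $L$, or until it ends. By (4.1), we pass the feet of at most $2J$ pins and $4J$ links. Along this stretch,
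$$
\|z'(t)-\theta u\|\le(2P+4)J/\lambda\le\theta/25.\tag{4.2}
$$
Therefore $u^Tz(t)>0$ for $t>0$. Since $z$ vanishes at the end of the arc, the stretch has the full length $L$. Spans have length at most $6s$, so (4.1) also shows that we pass the feet of at least $J/10$ pins.

Let $v$ be the sum of the contributions of the pins passed. Then $u^Tv\ge0$. Put $u'\triangleq u+z(0)/\|z(0)\|$, or $u'\triangleq u$ if $z(0)=0$. Then $\|u'\|\le2$, and (4.2) gives
$$
u'^Tz(t)\ge\|z(0)\|+\tfrac{23}{25}t\theta\ge0.9\|z(t)\|.
$$
It follows that
$$
\|v\|\ge\frac12\cdot0.9\cdot\frac P2\cdot\frac J{10}\ge\frac{PJ}{50}=\frac{\lambda\theta}{5000}.
$$
At the end of the stretch we obtain
$$
\|z'\|\ge\|\theta u+v/\lambda\|-\frac{4J}\lambda\ge\theta\Big(\sqrt{1+5000^{-2}}-\frac1{25P}\Big)>\theta,
$$
which is a contradiction.

*Step 4: the pins are visited.* By Step 3, the right side of (4.1) is at most $s/100$ for large $K$. The feet of the pins thus occur in the correct order.

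Suppose some pin differs from its foot. On its arc, choose a pin whose foot $p$ maximises $\|z\|$, and put $u\triangleq z(p)/\|z(p)\|$. Then $u^Tz'\ge0$ somewhere between the foot of the preceding span end and $p$. Likewise, $u^Tz'\le0$ somewhere between $p$ and the foot of the next span end. Between these two places lie the feet of one pin and at most $28$ links. Hence $u^Tz'$ increases there by at least $(P/2-28)/\lambda>0$, which is a contradiction.

The claim on the feet of the links now follows from (4.1). □

### 4.3. The optimal value

For a span $I$ and a set $S$ of links, define
$$
\kappa(I,S)\triangleq\min_\eta\Big(\lambda(|\eta|-|I|)+\sum_{a\in S}d(a,\eta)\Big),\tag{4.3}
$$
where $\eta$ ranges over the polygonal paths joining the ends of $I$. Lemma 4.7 gives
$$
\min F=\lambda|\Gamma|+\min\sum_I\kappa(I,S_I).\tag{4.4}
$$
The minimum on the right is over all ways of letting each link choose an option, and $S_I$ is the set of links that choose $I$.

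Define the *price* of a link by $\pi_a\triangleq\kappa(I,\{a\})$, where $I$ is a plain option of $a$. If both options are plain, the two configurations are congruent, so the price is well defined.

**Proposition 4.8.** *Suppose a circuit for $G$ has $n$ cities. One can compute, in polynomial time, displacements of size $O(\lambda^{-2})$ of the links at its hubs, after which*
$$
\Big|\lambda^2\Big(\min F-\lambda|\Gamma|-\sum_a\pi_a\Big)-g\operatorname{vc}(G)\Big|\le\frac g{10}.\tag{4.5}
$$
*Here $g\in(0,1/2]$ is the constant of Lemma A.1.*

*Proof.* Put $\psi(I,S)\triangleq\lambda^2\big(\kappa(I,S)-\sum_{a\in S}\pi_a\big)$. We displace links only along the normals at their plain options, so projections and normals at plain slots do not change.

*Plain slots.* If $S$ has at most one element, then $\psi(I,S)=0$. If it has two, then condition (a) and Lemma A.1(i) give $\psi(I,S)\ge2g-O(1/\lambda)\ge g$.

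*Hubs.* Let $S^*$ be the set of links at a hub $I$. In the notation of Lemma A.1, evaluated before displacement, put $H_{ab}\triangleq H(X_a,X_b)\nu_a^T\nu_b$. The hub has scaled length $\ell\ge6K$, and every $X_a$ is at least $\ell/12$ from its ends. Condition (b) therefore gives $H_{ab}\ge K/48$.

Let $\Phi'_a$ be the value of $\Phi(\{a\})$ at the plain option of $a$, and let $\nu'_a$ be the normal there. For a parameter $\xi\in[0,27R+1]$, put
$$
\beta_a\triangleq\frac12\sum_{b\in S^*}H_{ab}-\Phi'_a+\xi,
$$
and displace $a$ by $-\lambda^{-2}\beta_a\nu'_a/(1-\nu_a^T\nu'_a)$. Its distance from the hub now exceeds its distance from the plain option by $\beta_a\lambda^{-2}+O(\lambda^{-4})$. The data defining $\Phi$ change by $O(1/\lambda)$. By (A.1) and Lemma A.1(ii),
$$
\psi(I,S)=\frac12\sum_{a\in S,\ b\in S^*\setminus S}H_{ab}+\xi\,\#S-e(S)+O(1/\lambda),\qquad0\le e(S)\le27R.
$$
For a non-empty proper subset $S$ of $S^*$, this is at least $K/96-27R-1\ge g$. For $S=S^*$, it is below $g$ at $\xi=0$ and above $g$ at $\xi=27R+1$.

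The value $\psi(I,S^*)$ is Lipschitz in $\xi$. A minimising path in (4.3) needs at most three interior vertices, so grid search computes $\kappa$ to any inverse polynomial accuracy in polynomial time. Another grid search then finds $\xi$ with $|\psi(I,S^*)-g|\le g/(10n)$. Each link has at most one hub among its options, so the hubs can be treated independently.

*Vertex covers.* Given a vertex cover, let every hub in the cover be chosen by all its links. Let every other link choose the option towards a fixed covering end of its wire. Then no plain slot is chosen twice, and no other hub is chosen at all. For a minimum cover, this gives $\sum_I\psi(I,S_I)\le g\operatorname{vc}(G)+g/10$.

Conversely, consider any choices. Call a span *costly* if it is a chosen hub or a plain slot chosen twice. A costly span has $\psi\ge g-g/(10n)$, and every other span has $\psi=0$. A wire has one more link than plain slots, so it contains a costly span. The costly hubs, together with one end of each wire containing a costly slot, form a vertex cover. There are thus at least $\operatorname{vc}(G)$ costly spans, and (4.5) follows from (4.4). □

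## 5. LAYOUTS

It remains to construct circuits with short frames. Let $G$ be subcubic with $N$ vertices. In both constructions $h$ is a sufficiently large integer depending only on $m$, and $R$ and $\tau$ depend only on $h$. They are therefore fixed before $K$, as required.

### 5.1. The plane

**Lemma 5.1.** *One can construct in polynomial time a subcubic graph $G'$, for which $\operatorname{vc}(G')-\operatorname{vc}(G)$ is known, and a circuit for $G'$ in $\mathbb R^2$ with $|\Gamma|=O(1+N^2/\lambda)$.*

*Proof.* *A grid drawing.* We draw $G'$ in a grid with $W$ rows and $W/2$ columns, where $W=O(N)$ is a multiple of six. Each vertex is to be a horizontal bar of three grid points, beginning in a column divisible by three. The edges are to be disjoint grid paths that meet the bars only at their ends, and leave the bars upwards.

To obtain this, put the vertices of $G$ in the bottom row. Draw each edge up, across a row of its own, and down. Refine the grid by a constant factor, and remove each crossing within a box of bounded size, as follows. Subdivide each of the two edges on both sides of the crossing, which raises the vertex cover number by two. Replace the two short crossing edges by the fixed planar crossover graph of [7], which raises it by a fixed amount. Finally, replace any vertex of degree above three by a path of three vertices, sharing its edges between the two ends, and repeat as needed. Each such replacement raises the number by one, and can be made to preserve planarity. The resulting plane graph is the same at every crossing, so it can be drawn once in the required form in a box of bounded size.

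*The rows.* Let $B$ be the least even integer with $B\ge\max\{h,\min\{W,W^2s\}\}$. Take a regular $B$-gon with vertices $v_j$, indexed modulo $B$, and side length $\delta\triangleq Ws/B$. Prolong each side to a ray from $v_j$ through $v_{j+1}$, with unit direction $t_j$. Rays $j$ and $j+1$ bound a wedge with apex $v_{j+1}$ and angle $2\pi/B$. Define
$$
Q(j,x)\triangleq v_j+(hB-j\delta+x)t_j,
$$
and let *row* $j$ be the segment $Q(j,[0,Ws])$, for $0\le j<W$.

This arrangement has two useful properties. First, $Q(j,x)$ and $Q(j+1,x)$ are equally far from $v_{j+1}$, so they are mirror images in the bisector of the wedge. Second,
$$
Q(j+B,x)=Q(j,x-Ws).
$$
After a full turn, the rows therefore return to an unused portion of the same ray.

*The frame.* By the choice of $B$, we have $Ws\le B$ and $W\delta\le1+Ws$. On each ray, take the points within $1+Ws+10h$ of the point at distance $hB$ from its origin. Enlarge this segment to a rail of unit edges having $Q(j,0)$ as a vertex, for $0\le j<B$, and add one further unit edge at each end. Every row consists of $W$ slots, and is at least $10h$ from the ends of its rail.

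Join consecutive segments alternately at their outer and inner ends. The segments lie at distance $(h+O(1))B$ from the apices of their wedges. The joining segments thus have length $2\pi h+O(1)$, and meet them at angles $\pi/2+O(1/h)$; these implied constants are absolute. Subdividing the joining segments into edges of length in $[1,1.1]$ gives a frame for large $h$. Its length is
$$
O\big(B(1+Ws)\big)=O(1+W^2s)=O(1+N^2/\lambda).
$$

*The wires.* Give grid point $(i,j)$ the slots $2i$ and $2i+1$ of row $j$, numbering from zero. The six slots of each bar form a hub. They lie within one edge, because $q$ and $W$ are multiples of six.

Orient each edge of $G'$. Represent an upward step in column $i$ by a cross link between the slots $2i$ of the two rows, and a downward step by a cross link between their slots $2i+1$. The link is the intersection of the perpendiculars at the two slot midpoints. By mirror symmetry it is equidistant from the two rails, with $r_a=\pi h+O(1)$.

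Represent a horizontal run by all the slots from the arrival slot to the departure slot. Join consecutive slots by side links at distance $h$ from the rail. Place these on alternate sides, beginning opposite the arriving cross link. Their number is even exactly when the path continues in the same vertical direction. In either case, the last side link is therefore opposite the departing cross link. Thus the normals at every plain slot are opposite, while those at a hub are equal.

Neighbouring rails are $2\pi h+O(1)$ apart, and the rows are far from the joining segments. Definition 4.5 consequently holds with $R=4h$ and $\tau=1/10$. □

### 5.2. Higher dimensions

We use the following routing result [1]. For fixed $d$, any permutation of the nodes of the $d$-dimensional grid of side $t$ can be realised in $O(t)$ rounds, each of which exchanges disjoint pairs of neighbours. The rounds can be found in polynomial time, by bipartite matching and odd–even transposition sorting.

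**Lemma 5.2.** *For $m\ge3$, one can construct in polynomial time a circuit for $G$ in $\mathbb R^m$ with $|\Gamma|=O\big(1+(N/\lambda)^{m/(m-1)}\big)$.*

*Proof.* *Routing.* Put $d\triangleq m-1$ and $k\triangleq\lfloor q/(6\cdot2^d)\rfloor$. Let $t\ge2$ be the least integer with $kt^d\ge2N$. The *nodes* are the points of $\{1,3,\dots,2t-1\}^d$. Assign the vertices and edges of $G$ to nodes, with at most $k$ vertices and $k$ edges at each node.

For each end of each edge, create a token that must travel from the node of the vertex to the node of the edge. By König's edge colouring theorem, the tokens split into $3k$ classes, each with distinct origins and distinct destinations. Route all classes simultaneously in $O(t)$ rounds. Between rounds, a node holds at most $3k$ tokens.

*The frame.* We use layers $j=0,\dots,M$ at heights $x_m=2hj$. Each round is allotted four consecutive layers among $1,\dots,M-1$, so that $M=O(t)$. Let
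$$
(i_j,o_j)=(1,0),\ (2,0),\ (1,2),\ (2,2)\quad\text{for }j\equiv0,1,2,3\pmod4,
$$
and put $D\triangleq8t+4h$. Layer $j$ consists of the segments $|x_{i_j}|\le D$ whose other horizontal coordinates belong to $\{o_j,o_j+4,\dots,o_j+8t\}$. Their portions $|x_{i_j}|\le D-1$ are the rails.

Order the segments of a layer so that consecutive ones are neighbours, and join them at alternate ends. Their number is odd, so the resulting path ends on the two opposite faces $x_{i_j}=\pm D$. Extend its ends by two units, and then within the hyperplanes $x_{i_j}=\pm(D+2)$ to the horizontal positions $\pm(D+2,\dots,D+2)$. Join consecutive layers vertically at these two positions alternately. Close the polygon along the boundary of $[-D-4,D+4]^d\times\mathbb R$.

All this can be done along the edges of the lattice $2\mathbb Z^m$. A simple closed path in that lattice, subdivided into unit edges, is a frame. Its length is $O(t^m)$, which is the required bound.

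*The slots.* Each node has a unique nearest point on each layer, which we call its *station* there. Suppose two neighbouring nodes differ in coordinate $i$. They share their station on layer $j$ if $i_j\ne i$ and the even integer between their $i$th coordinates is congruent to $o_j$ modulo four. This happens for at least one of any four consecutive layers.

Let each move of a token take place at such a layer. A token then occupies a node $y_j$ between layers $j$ and $j+1$, and the nodes $y_{j-1}$ and $y_j$ have the same station on layer $j$. During a round, a node holds at most $6k$ tokens. A station serves at most $2^{d-1}$ nodes, and hence at most $q/2$ tokens.

Give these tokens distinct slots in the first half of the rail edge following the station. On layer $0$, give each vertex a hub in that half, and give its tokens distinct slots of the hub. On layer $M$, give the two tokens of each edge adjacent slots.

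*The wires.* Let $b$ and $b'$ be the midpoints of the slots of a token on layers $j$ and $j+1$. Define a point $a$ by taking coordinate $i_j$ from $b$, coordinate $i_{j+1}$ from $b'$, and the other horizontal coordinates from $y_j$. Its projections on the two rails are $b$ and $b'$. Choose its height so that it is equidistant from them. This height is within $O(1/h)$ of the mid-plane, and the two normals are within $O(1/h)$ of the two vertical directions.

Each horizontal coordinate of $a$ differs from that of $y_j$ by at most $1/2$. Every other rail in the two layers therefore has squared distance from $a$ larger by at least $2.5^2-1.5^2=4$. The rest of the frame is at distance at least $2h$. Thus $a$ is a cross link, with $R=2h$ and $\tau=1/h$.

Finally, join the two slots of each edge on layer $M$ by a side link at height $h$ above their common end. The wire of an edge now ascends along one token and descends along the other. Each of its plain slots has one link above and one below, and all links at a hub lie above it. Conditions (a) and (b) follow. □

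*Proof of Theorem 4.1.* By Lemmas 5.1 and 5.2, the number of cities needed is
$$
O(\lambda+N^2)\quad(m=2),\qquad O\big(\lambda+N^{m/(m-1)}\lambda^{-1/(m-1)}\big)\quad(m\ge3).
$$
For small $c_0$, this is at most $n$ whenever $\lambda\le c_0n$ and $N\le c_0w$. Place any remaining cities at a vertex of $\Gamma$, and apply Proposition 4.8.

Now move the cities by at most $n^{-5}$ to distinct rational points with coordinates of $O(\log n)$ bits. Only this precision is needed in computing the construction. The objective function is $1$-Lipschitz in each city, so its minimum changes by at most $n^{-4}$.

Since $\min F\le F(\Gamma)=O(n)$, an $n^{-4}$-solution determines the unperturbed minimum to within $O(n^{-3})$. For large $\lambda_0$, this is less than $g\lambda^{-2}/10$. The length of $\Gamma$ and the prices can be computed to any inverse polynomial accuracy. Hence (4.5) determines the vertex cover number. □

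## 6. CONCLUSIONS

A large penalty limits the curvature of the optimal path, but it does not limit the number of interacting choices made by the cities. For high accuracy global minimisation, and under Assumption 4.2, the running time exponent stays at $1/2$ in the plane as $\lambda$ grows polynomially up to $c_0n$. In higher dimensions it rises from $1-1/m$ to $1$.

We have not determined what happens for $c_0n<\lambda<n/4$, and the constant $c_0$ given by our proof is very small. It would be interesting to know the largest ratio $\lambda/n$ at which hardness persists, and whether it depends on the dimension. The corresponding question for the second reformulation of [15] is also left open.

## APPENDIX A: A LEMMA ON A SINGLE SPAN

Let $I$ be a segment of length $\ell/\lambda$, where $K\le\ell\le12K$, and let $S$ be a set of at most three points. Suppose that $a\in S$ has distance $r_a\in[1,R+1]$ from $I$, has normal $\nu_a$, and projects orthogonally to the point at distance $X_a/\lambda$ along $I$, where $X_a\in[0,\ell]$. Define
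$$
H(X,Y)\triangleq\frac{\min\{X,Y\}\,(\ell-\max\{X,Y\})}{\ell}
$$
and
$$
\Phi(S)\triangleq\max_{Y\in[0,\ell]^S}\Big(\frac12\sum_{a,b\in S}H(Y_a,Y_b)\nu_a^T\nu_b-\sum_{a\in S}\frac{(Y_a-X_a)^2}{2r_a}\Big).
$$

**Lemma A.1.** *For large $\lambda$, with an implied constant depending only on $K$ and $R$,*
$$
\kappa(I,S)=\sum_{a\in S}r_a-\lambda^{-2}\Phi(S)+O(\lambda^{-3}).\tag{A.1}
$$
*Moreover:*

(i) *There is a rational $g\in(0,1/2]$, depending only on $K$ and $R$, such that $\Phi(\{a,b\})\le\Phi(\{a\})+\Phi(\{b\})-2g$ whenever $\nu_a^T\nu_b\le-1/2$.*

(ii) *We have $0\le\Phi(S)-\frac12\sum_{a,b\in S}H(X_a,X_b)\nu_a^T\nu_b\le27R$.*

*Proof.* We may take a minimising path in (4.3) whose interior vertices are feet. As in (2.2), its tangent varies by at most $3/\lambda$. It is therefore a graph $z(x)=\lambda^{-2}Z(\lambda x)$ over $I$, with $Z(0)=Z(\ell)=0$ and $\|Z'\|\le4$. For any such graph $\eta$,
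$$
\lambda(|\eta|-|I|)=\frac{1}{2\lambda^2}\int_0^\ell\|Z'\|^2+O(\lambda^{-4}).
$$
The distance from $a$ to the point of $\eta$ over $Y_a/\lambda$ is
$$
r_a+\lambda^{-2}\Big(\frac{(Y_a-X_a)^2}{2r_a}-\nu_a^TZ(Y_a)\Big)+O(\lambda^{-4}).
$$

The function $H$ is the Dirichlet Green function of $[0,\ell]$. For fixed $Y$, the expression $\frac12\int\|Z'\|^2-\sum_a\nu_a^TZ(Y_a)$ is thus minimised by $Z=\sum_aH(\cdot,Y_a)\nu_a$. This function is piecewise linear with $\|Z'\|\le3$, and gives the value $-\frac12\sum_{a,b}H(Y_a,Y_b)\nu_a^T\nu_b$. Minimising over $Y$ proves (A.1).

(i) The objective for $\{a,b\}$ is the sum of the two single-point objectives and the non-positive term $H(Y_a,Y_b)\nu_a^T\nu_b$. Equality in $\Phi(\{a,b\})\le\Phi(\{a\})+\Phi(\{b\})$ would require this term to vanish at a pair of single-point maximisers. But each single-point objective has positive derivative at $0$ and negative derivative at $\ell$. Its maximiser is therefore interior, and $H>0$ at pairs of interior points. So the inequality is strict. The gap is continuous in $(\ell,X_a,X_b,r_a,r_b,\nu_a^T\nu_b)$, which ranges over a compact set, and hence has a positive minimum.

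(ii) Taking $Y=X$ gives the lower bound. As $H$ is $1$-Lipschitz in each variable, the difference is at most
$$
\sum_{a\in S}\max_{t\ge0}\Big(3t-\frac{t^2}{2r_a}\Big)=\frac92\sum_{a\in S}r_a\le27R.\qquad\square
$$
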